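# Dichotomies for Strategic Classification under Arbitrary Unknown Manipulations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strategic classification when each agent has her own manipulation set, which is hidden from the learner and belongs to a known family. Shao, Blum and Montasser (2023) showed that the cost of learning a finite class $\mathcal H$ can be logarithmic in $|\mathcal H|$ when the sets are balls. They also exhibited one family for which the cost is nearly linear. We classify *all* families, and find that nothing lies between these two behaviors.

In their online model, where the original features are observed in advance, a single parameter $k$ of the family, its *width*, decides the answer. If $k$ is finite, every finite class can be learned with $(2k+1)\ln|\mathcal H|$ mistakes. Otherwise there are classes of every size that force $|\mathcal H|-1$ mistakes. We prove a second dichotomy for PAC learning from original features, decisions and labels. At fixed accuracy, either $O(\log|\mathcal H|)$ samples suffice even in the agnostic case, or $\Omega(|\mathcal H|)$ are needed even in the realizable case. Finally, we show that no finitely witnessed combinatorial measure characterizes PAC learnability of infinite classes under general manipulations.

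## 1 Introduction

Strategic classification concerns decision rules applied to people who can alter their features in order to be accepted (Hardt et al., 2016). A job applicant facing an automated screen, for instance, may buy a certificate, pay for test coaching, or have her résumé rewritten. Which of these options she can afford depends on circumstances that the employer does not see.

Shao et al. (2023) model this by giving each agent a private *manipulation set* of reachable feature vectors. The learner sees how an agent responds to the deployed classifier, but not how she would have responded to any other. Trying the hypotheses one at a time is always possible, and their central question is when one can do exponentially better. They succeed when the sets are metric balls with private radii, and they prove impossibility when every subset is allowed.

Many natural families fall under neither result. An agent may have a separate budget for each feature, or one of several cost functions, or private prices for the features. The algorithms for balls sort the hypotheses by their distance from the agent, and none of these families provides such an order. We determine which structure makes logarithmic bounds possible, and we show that without it exhaustive search is essentially optimal.

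**Related work.** The closest work is Shao et al. (2023), whose model we use. For known manipulations, PAC learning is governed by the strategic VC dimension (Sundaram et al., 2021), which Filmus et al. (2026) bound for geometric classes. Online learning with a known manipulation graph is studied by Ahmadi et al. (2023, 2024), Cohen et al. (2024) and Hutton et al. (2026). Lechner et al. (2023), Cohen et al. (2024) and Ahmadi et al. (2024) also consider an unknown graph from a known class. To our knowledge, no earlier work classifies families of personalized manipulations.

General complexity measures for individual interactive problems are given by Foster et al. (2021) and Chen et al. (2024). Our theorems instead establish a gap between possible growth rates. Our use of certificates is in the spirit of Hellerstein et al. (1996). Cuttings come from computational geometry (Chazelle and Friedman, 1990) and are connected to distality in model theory (Chernikov et al., 2020). The absence of a characterizing dimension is known for other learning problems (Ben-David et al., 2019; Lechner and Ben-David, 2023; Brukhim et al., 2025; Hanneke et al., 2026).

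## 2 Model

**Strategic classification.** Let $\mathcal X$ be the feature space. We identify a classifier with its positive region $f\subseteq\mathcal X$. An agent $(x,u,y)$ has an original feature vector $x$, a manipulation set $u\subseteq\mathcal X$ and a label $y\in\{\pm1\}$. Without loss of generality $x\in u$. The pair $(x,u)$ belongs to a known nonempty *manipulation space* $\mathcal Q$, and we write $\mathcal U_x=\{u:(x,u)\in\mathcal Q\}$.

The classifier $f$ *accepts* $u$ if $u\cap f\neq\emptyset$ and *rejects* it otherwise. The decision $\hat y$ is $+1$ or $-1$ accordingly, and the loss is $\ell(f,u,y)=\mathbf 1[\hat y\ne y]$. The manipulated feature vector $\Delta$ equals $x$ if $x\in f$ or if the agent is rejected. Otherwise it is a point of $u\cap f$, selected by a fixed tie-breaking rule depending on $(x,f,u)$. A learner must succeed for every such rule. Our lower bounds hold even when it is told the rule.

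**Online learning.** Each round proceeds as follows.

1. The environment chooses $(x_t,u_t,y_t)$ and reveals a context $C$.
2. The learner deploys any classifier $f_t\subseteq\mathcal X$.
3. The learner sees $y_t$, $\hat y_t$ and feedback $F$.

A setting is named by the pair $(C,F)$, with $\perp$ meaning that nothing is revealed. Shao et al. study $(x,\Delta)$, $(\perp,(x,\Delta))$, $(\perp,\Delta)$ and $(\perp,\perp)$, in increasing order of difficulty. We also study $(x,\perp)$. For balls with nearest-point responses, they observe that $\Delta$ adds nothing once $x$ is known, so there $(x,\perp)$ and $(x,\Delta)$ coincide.

A sequence is *realizable* if some $h^*\in\mathcal H$ has no loss on it. As in their Definition 1, a mistake bound must hold on every run on every realizable sequence. It therefore suffices to consider deterministic learners. For fixed $\mathcal Q$, let $\mathrm{MB}_{C,F}(n)$ be the largest optimal mistake bound among classes with $|\mathcal H|\le n$. Exhaustive search gives $\mathrm{MB}_{C,F}(n)\le n-1$.

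**PAC learning.** Here the agents are i.i.d. from a distribution, and $\mathcal L(f)$ is the expected loss of $f$. After $T$ rounds the learner outputs a possibly randomized classifier, which may not depend on the test agent. In the realizable case some $h^*\in\mathcal H$ has zero loss, and the output must have loss at most $\epsilon$ with probability $1-\delta$. In the agnostic case the goal is $\min_{h\in\mathcal H}\mathcal L(h)+\epsilon$.

Let $\mathrm{SC}_{C,F}(n,\epsilon,\delta)$ be the largest optimal realizable sample size among classes with $|\mathcal H|\le n$. Testing each hypothesis gives $O(\frac n\epsilon\log\frac n\delta)$. In PAC statements we take $\mathcal X$ and $\mathcal Q$ to be countable, only to avoid questions of measurability.

## 3 Overview of Results

We address the following question.

> ***Which manipulation spaces allow every finite class to be learned at a cost logarithmic in its size?***

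- **Online learning in $(x,\Delta)$.** The answer is exactly the spaces of finite *width* (Theorem 1). These spaces also admit a PAC rate of nearly $\log|\mathcal H|/\epsilon$ (Theorem 2).
- **PAC learning in $(x,\perp)$.** The answer is exactly the spaces of finite *cutting number*, for both realizable and agnostic data (Theorem 3). The same classification holds in $(x,\Delta)$ if each $\mathcal U_x$ is finite and a parameter called *breadth* is finite.

| Problem | Parameter | If finite | If infinite |
|---|---|---|---|
| Online, $(x,\Delta)$ | width $k$ | at most $(2k+1)\ln n$ | exactly $n-1$ |
| PAC, $(x,\perp)$ | cutting number $\kappa$ | $O((4/\epsilon)^{4\kappa+2}\log n)$, agnostic | $\Omega(n/\epsilon)$, realizable |

*Table 1: The two dichotomies, at constant confidence. Both hold for every manipulation space.*

Two further results concern infinite classes. If manipulation sets have bounded size, every VC class is learnable from manipulated features, with no other knowledge of the sets (Theorem 4). For unrestricted manipulations, no finitely witnessed dimension characterizes PAC learnability in any of the settings (Theorem 5).

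## 4 General Manipulations

### 4.1 Setting $(x,\Delta)$: Observing $x_t$ Before and $\Delta_t$ After

Fix $x$. A point $z$ **certifies** a classifier $h$ if $h$ accepts every $u\in\mathcal U_x$ containing $z$. Thus, once an agent has been seen at $z$, we know that $h$ would have accepted her. We say that $z$ certifies a point $z'$ if it certifies $\{z'\}$. If $z$ certifies $z'$ and $z'$ certifies $h$, then $z$ certifies $h$. We write $h\preceq f$ if $f$ accepts every member of $\mathcal U_x$ that $h$ accepts.

**Definition 1.** Pairs $(z_1,u_1),\dots,(z_m,u_m)$ with $z_i\in u_i\in\mathcal U_x$ are *separated* if no point of $u_1\cup\dots\cup u_m$ certifies both $z_i$ and $z_j$ for some $i\neq j$. The **width** of $\mathcal Q$ is the supremum of such $m$ over all $x$. The **breadth** is defined in the same way, with the condition that $z_i\in u_j$ only when $i=j$.

Breadth is at most width, because a point of $u_j$ can certify only points of $u_j$.

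**Example 1.**

(a) *One private budget.* If each $\mathcal U_x$ is a chain under inclusion, as for balls, then of any two points one certifies both. The width is 1.

(b) *A private budget for each feature.* Let an agent in $\mathbb R^d$ change any one coordinate, with a private limit for each coordinate and direction. Reachable points lie on $2d$ rays, and of two points on a ray the farther certifies both. The width is at most $2d$.

(c) *Two budgets spent together.* Let $u=x+[-a,a]\times[-b,b]$ with $a,b$ private. The boxes with corners $z_i=x+(i,m+1-i)$ show that breadth and width are infinite.

(d) *Two chains.* Let $\mathcal X=\{x\}\cup\mathbb Z$, and let $u$ consist of $x$ and a half-line pointing in either direction. The breadth is 2. No point certifies an integer other than itself, so the width is infinite.

**Online learning.** Width determines the worst-case mistake bound up to a logarithmic factor.

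**Theorem 1.** *For every manipulation space of width $k\le\infty$ and every $n\ge2$,*
$$\min(n,k)-1\;\le\;\mathrm{MB}_{x,\Delta}(n)\;\le\;\min\{n-1,\;(2k+1)\ln n\}.$$

**Corollary 1.** *Either $\mathrm{MB}_{x,\Delta}(n)=n-1$ for all $n$, or $\mathrm{MB}_{x,\Delta}(n)=O(\log n)$. If $\mathrm{MB}_{x,\Delta}(m)<m-1$ for a single $m$, then $\mathrm{MB}_{x,\Delta}(n)\le 2m\ln n$ for all $n$.*

Saving one mistake over exhaustive search at one class size therefore implies an exponential saving at all large sizes. For a finite set $V$ of classifiers and $\gamma>0$, define
$$F_x(V,\gamma)=\{z: z\text{ certifies at least }\gamma|V|\text{ members of }V\}.$$

**Algorithm 1 (Certified Halving).** Start with $V=\mathcal H$. In round $t$:

1. Deploy $f_t=F_{x_t}\big(V,\frac1{2k+1}\big)$.
2. After a false positive, delete from $V$ every $h$ certified by $\Delta_t$.
3. After a false negative, delete from $V$ every $h\preceq f_t$.

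False positives delete many hypotheses by construction. The difficulty is that $f_t$ could be so small that a false negative deletes nothing. The next lemma excludes this, although width only guarantees points that certify *two* things at once.

**Lemma 1.** *If the width is $k<\infty$ and $V\neq\emptyset$, then fewer than $2k\gamma|V|$ members $h\in V$ fail to satisfy $h\preceq F_x(V,\gamma)$.*

The proof repeatedly doubles the number of certified hypotheses, and the hypotheses lost along the way form a geometric series. Lemma 1 and Theorem 1 are proved in Appendix B.

**PAC learning.** The classifier in Algorithm 1 depends on $x_t$, so it cannot serve as a final output. We instead output a union of $2k$ random hypotheses, extending the union of two used by Shao et al. The proof is in Appendix C.

**Theorem 2.** *For every space of width $k<\infty$,*
$$\mathrm{SC}_{x,\Delta}(n,\epsilon,\delta)=O\Big(\frac{k^2}{\epsilon}\log\frac{2k}\epsilon\,\log\frac n\delta\Big).$$

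### 4.2 Setting $(x,\perp)$: Observing $x_t$ but Not $\Delta_t$

A PAC learner is not charged for exploring, and it can combine statistics across agents. The relevant condition is accordingly different. At a fixed $x$, a list of classifiers divides $\mathcal U_x$ into *cells*, consisting of sets that receive identical decisions. A classifier *crosses* a subfamily of $\mathcal U_x$ if it accepts one member and rejects another.

**Definition 2.** The **cutting number** of $\mathcal Q$ is the least $\kappa\ge1$ with the following property, or $\infty$ if there is none. For every $x$ and every finitely supported distribution $p$ on classifiers, there are $\kappa$ classifiers each of whose cells is crossed with $p$-probability at most $1/2$.

**Example 2.** Suppose each agent has one of $c$ known cost functions and a private budget, so that $\mathcal U_x$ is a union of $c$ chains. Using quantiles of $p$, cut each chain into at most $2c$ segments, each crossed with probability at most $1/(2c)$. Whenever some classifier accepts all of one segment and rejects all of another, add one such classifier for that pair. A classifier crossing a resulting cell must cross one of the at most $c$ segments that the cell meets. Hence $\kappa=O(c^4)$. In particular, Example 1(d) has finite cutting number and infinite width.

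**Theorem 3.** *Let $\mathcal Q$ have cutting number $\kappa$.*

*(i) If $\kappa<\infty$, every class of size $n$ is agnostically PAC learnable in $(x,\perp)$ from $O\big((4/\epsilon)^{4\kappa+2}\log(n/\delta)\big)$ samples. The output is a distribution over $\mathcal H$.*

*(ii) If $\kappa=\infty$, there are $c>0$ and $n_0$, depending only on $\mathcal Q$, such that*
$$\mathrm{SC}_{x,\perp}(n,\epsilon,1/8)\ge cn/\epsilon\qquad\text{for all }n\ge n_0\text{ and }\epsilon\le1/8.$$
*If in addition the breadth is finite and each $\mathcal U_x$ is finite, the same bound holds in $(x,\Delta)$.*

For (i), inclusion–exclusion gives an unbiased estimate of any function of the agent's cell from a single deployment. The cell determines the loss of most hypotheses, which is enough to run exponential weights.

The main work is in (ii). A distribution $p$ that cannot be cut may have enormous support, so it does not directly give a bound linear in the size of the class. Sampling $n$ hypotheses from $p$ creates a second problem, because the learner can tailor its classifiers to the sample. When the breadth $b$ is finite, we build an $n\times n$ grid of agents on which such tailoring affects only $b$ rows and $b$ columns. When it is infinite, we embed parities. The proof is in Appendix D.

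### 4.3 Settings $(\perp,(x,\Delta))$ and $(\perp,\Delta)$

**Online learning.** Known arguments already settle these settings whenever $\mathcal Q$ contains the immobile agents $(z,\{z\})$ for all $z$. Let $K=\sup_x|\bigcup\mathcal U_x|$. The biased vote of Ahmadi et al. (2023) gives $O(K\log n)$ mistakes, and the argument of Example 1 in Shao et al. (2023) forces $\min(n,K)-1$.

**PAC learning.** Small manipulation sets are easy even when their union is unbounded.

**Theorem 4.** *Suppose $|u|\le s$ for all $(x,u)\in\mathcal Q$. Every class of VC dimension $d\ge1$ is PAC learnable in the realizable case in $(\perp,\Delta)$ from*
$$O\Big(\frac{s^2}{\epsilon^2}\Big(d\log\frac{2s}\epsilon+\log\frac1\delta\Big)\Big)$$
*samples.*

For an unknown graph of degree $s$ from a finite class $\mathcal G$, Cohen et al. (2024) obtain $\tilde O((d\log s+s\log|\mathcal G|)/\epsilon)$. Theorem 4 dispenses with $\mathcal G$, at the price of worse dependence on $s$ and $\epsilon$. Their $\Omega(\log|\mathcal G|)$ lower bound chooses the graph adaptively, so there is no conflict.

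Theorem 4 also shows that the breadth condition in Theorem 3(ii) cannot be dropped. On an infinite $\mathcal X$, the sets $\{x,z\}$ have infinite breadth. They require $\Omega(n)$ samples without $\Delta$ (Appendix D.2) and only $O(\log n)$ with it. The proof of Theorem 4 is in Appendix E.

## 5 Combinatorial Measures for Infinite Classes

Shao et al. ask for an analogue of the VC dimension for their model. We show that none covers general manipulations.

A *problem* is a triple $(\mathcal X,\mathcal H,\mathcal Q)$. In a disjoint union of problems, each hypothesis and manipulation set stays inside its own component. Let $\dim$ assign a value in $\mathbb N\cup\{\infty\}$ to each problem. We call it *finitely witnessed* if, whenever a disjoint union of finite problems has $\dim\ge d$ for an integer $d$, finitely many of its components force $\dim\ge d$ in every such union containing them. The VC, Littlestone and strategic VC dimensions all have this property.

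**Theorem 5.** *Fix any of the five settings, and consider realizable PAC learning.*

*(i) No finitely witnessed parameter is finite exactly on the learnable problems.*

*(ii) There is no parameter $\dim$, finite on all learnable problems, and real-valued function $g$ such that every learnable problem can be learned to accuracy $\epsilon$ and confidence $1/2$ from $g(\dim,\epsilon)$ samples.*

We construct finite problems that are uniformly easy at accuracy well above $1/s$ and arbitrarily hard at accuracy $1/(5s)$. A diagonal argument in the style of Lechner and Ben-David (2023) then applies. The proof is in Appendix F.

## 6 Discussion and Open Problems

The two behaviors found by Shao et al. are the only ones possible for mistake bounds in $(x,\Delta)$ and for sample complexity in $(x,\perp)$. The linear order supplied by balls is not essential to either. Our algorithms are not claimed to be computationally efficient, and three questions remain open.

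**Infinite breadth.** We do not classify PAC learning in $(x,\Delta)$ outside the hypotheses of Theorem 3. Infinite breadth includes both the easy spaces of Theorem 4 and the hard example of Shao et al. We do not know whether intermediate rates occur there.

**Expected mistakes.** Theorem 1 concerns bounds that hold on every run. The boundary for the expected number of mistakes of randomized learners may be different.

**Dependence on accuracy.** We do not know whether the exponent of $1/\epsilon$ in Theorem 3(i) must grow with $\kappa$.

## A Technical Lemmas

**Lemma 2.** *Let the breadth be $b<\infty$, and fix $x$.*

*(a) In any finite list of classifiers, at most $b$ entries accept a member of $\mathcal U_x$ that all other entries reject. Hence the ranges $\{f:f\text{ accepts }u\}$, for $u\in\mathcal U_x$, have VC dimension at most $b$.*

*(b) Every finite subfamily of $\mathcal U_x$ contains at most $b$ sets whose union is that of the whole subfamily.*

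*(c) If $\mathcal U_x$ is finite, every classifier $f$ has a subset $Z(f)$ of at most $b$ points that accepts the same members of $\mathcal U_x$.*

*Proof.* For (a), if $f_i$ alone accepts $u_i$, choose $z_i\in f_i\cap u_i$. Then $z_i\in u_j$ only for $i=j$. For (b), each member of a minimal subfamily with the same union has a point lying in no other member. For (c), apply (a) to the singletons of a minimal finite subset of $f$ accepting the same sets. ∎

**Lemma 3.** *Suppose that for all $x$ and $p$ there are $m$ classifiers each of whose cells is crossed with probability at most $\theta$. Then for all $x,p$ and integers $r\ge 0$, there is a partition of $\mathcal U_x$ into at most $2^{mr}$ nonempty parts such that each part is crossed with probability at most $\theta^r$ and is defined by prescribing the decisions of $mr$ classifiers.*

*Proof.* Induct on $r$. Given a part $P$, condition $p$ on crossing $P$, and intersect $P$ with the cells supplied for this conditional distribution. If the conditioning event is null, use any $m$ classifiers. A classifier crossing an intersection crosses both $P$ and the cell. ∎

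We also use three standard results.

- **(F1)** For a class of events with growth function $\Pi$, the probability that some event of probability above $\theta$ occurs in at most $\theta T/2$ of $T$ independent trials is at most $C\,\Pi(2T)e^{-c\theta T}$, for absolute constants $C,c>0$ (Blumer et al., 1989).
- **(F2)** For ranges of VC dimension $d$ and any probability measure, there is an *$\eta$-net*: a set meeting every range of measure above $\eta$, whose size is bounded in terms of $d$ and $\eta$ (Haussler and Welzl, 1987). By Sauer's lemma, Boolean combinations of a bounded number of these ranges also have bounded VC dimension.
- **(F3)** With $n$ experts and any losses in $[-M,M]$, exponential weights has regret at most $M\sqrt{2T\ln n}$ over $T$ rounds (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

## B Proof of Theorem 1

*Proof of Lemma 1.* Fix $x$, and let $G_t(V)$ be the set of points certifying at least $t$ members of $V$. We claim that, for every finite $V$ and every $t\in\{1,2,4,\dots\}$,
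$$|\{h\in V:h\not\preceq G_t(V)\}|\le k(t-1).\tag{1}$$
For $t=1$, each point of $h$ certifies $h$, so $h\subseteq G_1(V)$.

Assume (1) for $t$, and put $G=G_{2t}(V)$. Call a point *exposed* if it belongs to some $u\in\mathcal U_x$ disjoint from $G$. Take a maximal collection of disjoint $t$-element sets $S_1,\dots,S_j\subseteq V$ such that all members of $S_i$ are certified by one exposed point $z_i$. Choose $u_i\in\mathcal U_x$ containing $z_i$ and disjoint from $G$.

A point certifying $z_i$ and $z_{i'}$, with $i\ne i'$, certifies the $2t$ members of $S_i\cup S_{i'}$. It therefore lies in $G$, and so outside $u_1\cup\dots\cup u_j$. The pairs $(z_i,u_i)$ are thus separated, and $j\le k$.

Let $V'=V\setminus\bigcup_iS_i$. By maximality, no point of $G_t(V')$ is exposed, which means that $G_t(V')\preceq G$. Applying (1) to $V'$ leaves at most $kt+k(t-1)=k(2t-1)$ exceptions in $V$. This proves (1).

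Now take the least $t\in\{1,2,4,\dots\}$ with $t\ge\gamma|V|$. Then $G_t(V)\subseteq F_x(V,\gamma)$ and $t-1<2\gamma|V|$. ∎

**Upper bound.** Let $\gamma=1/(2k+1)$. After a false positive, $\Delta_t\in u_t\cap f_t$. It certifies at least $\gamma|V|$ hypotheses, all of which wrongly accept $u_t$. After a false negative, every $h\preceq f_t$ wrongly rejects $u_t$, and Lemma 1 gives at least $(1-2k\gamma)|V|=\gamma|V|$ such hypotheses. The target is never deleted. So $M$ mistakes imply $1\le n(1-\gamma)^M$, and $M\le(2k+1)\ln n$.

**Lower bound.** Take $m=\min(n,k)$ separated pairs at some $x$, and let $\mathcal H=\{\{z_1\},\dots,\{z_m\}\}$. Call a point *weak* if it certifies at most one $z_i$. All points of $\bigcup_iu_i$ are weak, including $x$. Well-order $\mathcal X$ with $x$ first and the weak points before all others. Agents break ties by this order.

The adversary always reveals $x$. It maintains a set $I\subseteq[m]$ such that, for each $i\in I$, some sequence labeled by $\{z_i\}$ produces the transcript so far. Initially $I=[m]$. Suppose $|I|\ge2$ and the learner deploys $f$.

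- If $f$ has no weak point, it rejects every $u_i$. The agents $(x,u_i,+1)$, for $i\in I$, all produce a false negative with $\Delta=x$. The set $I$ is unchanged.
- Otherwise the first point $z$ of $f$ is weak. For all $i\in I$ but at most one, some $u\in\mathcal U_x$ contains $z$ and omits $z_i$. The corresponding agents $(x,u,-1)$ all produce a false positive with $\Delta=z$. The set $I$ loses at most one index.

After $m-1$ rounds, all of them mistakes, $I$ is still nonempty. ∎

## C Proof of Theorem 2

**Algorithm.** Let $J=\lceil\log_2(4k/\epsilon)\rceil$, and let $V_t$ be the version space at the start of round $t$. Deploy one of the following $J+2$ options, chosen uniformly:

- $F_{x_t}(V_t,2^{-j}/(2k))$, for $j=0,\dots,J$;
- the union of $2k-1$ independent uniform draws from $V_t$.

Update as in Algorithm 1. These updates preserve $h^*$ whichever classifier is deployed. Let $R_t$ be the randomized classifier given by the union of $2k$ independent uniform draws from $V_t$. Output the uniform mixture of $R_1,\dots,R_T$.

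**Loss analysis.** Let $v_t$ be the fraction of $V_t$ deleted in round $t$. Fix $V_t$ and the agent.

Suppose she is negative and a fraction $\alpha$ of $V_t$ accepts her. The loss of $R_t$ is at most $2k\alpha$, which is at most $\epsilon/2$ if $\alpha<2^{-J}$. Otherwise choose $j\le J$ with $\alpha/2<2^{-j}\le\alpha$. By Lemma 1, under option $j$ some hypothesis accepting her satisfies $h\preceq f_t$. This causes a false positive and gives $v_t\ge\alpha/(4k)$. The loss is therefore at most $8k^2(J+2)\mathbb E[v_t]$.

Suppose she is positive. Under the last option, the expectation of $v_t$ is
$$\Pr[h_1,\dots,h_{2k}\text{ all reject her, and }h_{2k}\preceq h_1\cup\dots\cup h_{2k-1}].$$
By Lemma 2(a), at most $k$ of the $2k$ draws fail to be $\preceq$ the union of the others. By symmetry, the displayed probability is at least half the loss of $R_t$.

Put $\mu_t=\mathbb E[v_t\mid\text{past}]$. Averaging over the agent gives
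$$\mathcal L(R_t)\le\epsilon/2+8k^2(J+2)\mu_t.$$
Since $h^*$ survives, $\sum_tv_t\le\ln n$. Since $e^{-v}\le1-v/2$ on $[0,1]$, we have $\mathbb E\exp\sum_t(\mu_t/2-v_t)\le1$. Markov's inequality gives $\sum_t\mu_t\le2\ln(n/\delta)$ with probability $1-\delta$. Thus $T\ge32k^2(J+2)\ln(n/\delta)/\epsilon$ suffices. ∎

## D Proof of Theorem 3

### D.1 Upper bound

Run exponential weights on $\mathcal H$, with distributions $p_t$, and output their average. Put $r=\lceil\log_2(2/\epsilon)\rceil$ and $M=4^{\kappa r}\le(4/\epsilon)^{2\kappa}$. On seeing $x_t$, apply Lemma 3 to $p_t$. This gives at most $2^{\kappa r}$ parts, each crossed with probability at most $\epsilon/2$.

Let $\rho_f(u)=\mathbf 1[f\text{ rejects }u]$, so that $\rho_f\rho_g=\rho_{f\cup g}$ and $\rho_\emptyset=1$. The indicator of a part is a product of $\kappa r$ factors of the form $\rho_f$ or $1-\rho_f$. Expanding all these products gives $N\le M$ triples $(P_a,\sigma_a,g_a)$, with $\sigma_a\in\{\pm1\}$, such that for every part $P$,
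$$\mathbf 1[u\in P]=\sum_{a:P_a=P}\sigma_a\rho_{g_a}(u).$$
Deploy $g_a$ for a uniform $a\in[N]$, and give exponential weights the observable losses
$$\hat\ell_t(h)=N\sigma_a\,\rho_{g_a}(u_t)\min_{u\in P_a}\ell(h,u,y_t)\in[-M,M].$$

Given the agent, $\hat\ell_t(h)$ has mean $\min_{u\in P}\ell(h,u,y_t)$, where $P$ is her part. This is at most the true loss, with equality unless $h$ crosses $P$. For a best hypothesis $h^*$, it follows that
$$\mathbb E\big[\langle p_t,\hat\ell_t\rangle-\hat\ell_t(h^*)\mid\text{past}\big]\ge\mathcal L(p_t)-\mathcal L(h^*)-\epsilon/2.$$
By (F3) and Azuma's inequality, the excess loss of the output is at most $\epsilon/2+O(M\sqrt{\log(n/\delta)/T})$ with probability $1-\delta$. This proves (i). ∎

### D.2 Lower bound when the breadth is infinite

Here and in D.3, each distribution has a *hard part* of mass $\lambda=8\epsilon$. The remaining mass is on one agent whose label does not depend on the target. An $(\epsilon,1/8)$-learner has expected loss at most $1/8+1/8=1/4$ conditional on the hard part.

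**Construction.** We adapt the statistical query bound for parities (Kearns, 1998). For $n\ge64$, let $N=2^r$ be the largest power of two at most $n$. At some $x$, choose pairs $(z_v,u_v)$ indexed by $\mathbb F_2^r$ with $z_v\in u_{v'}$ exactly when $v=v'$. For $w\ne0$, let $h_w=\{z_v:\langle w,v\rangle=1\}$, and let $y_w(v)$ be its decision on $u_v$.

The hard part of $\mathcal D_w$ is $(x,u_v,y_w(v))$ with $v$ uniform. The remaining mass is on $(x,u_0,-1)$. The reference distribution $\mathcal D_0$ replaces the labels of the hard part by fair coins.

**Information in one round.** For a classifier, let $a(v)$ indicate acceptance of $u_v$. Put $\bar a=\mathbb E_v a(v)$ and $c_w=\mathbb E_v[a(v)y_w(v)]$. Parseval's identity gives $\sum_{w\ne0}c_w^2=\bar a(1-\bar a)$.

On the hard part, acceptance with label $y$ has probability $(\bar a+yc_w)/2$, and rejection with label $y$ has probability $(1-\bar a-yc_w)/2$. The $\chi^2$-divergence from the reference is therefore $c_w^2/(\bar a(1-\bar a))$, or $0$ if $\bar a\in\{0,1\}$. By convexity, the divergences $\chi^2_{t,w}$ for the full round satisfy $\sum_{w\ne0}\chi^2_{t,w}\le\lambda$.

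**Information in $T$ rounds.** Let $S_w=\sum_t\mathbb E_0\chi^2_{t,w}$, so that $\sum_wS_w\le\lambda T$. Under the reference, the likelihood ratio $L_t$ of the transcript is a martingale with conditional variances $L_{t-1}^2\chi^2_{t,w}$. Stop it when $|L_t-1|>0.1$. The stopped martingale has variance at most $1.21S_w$, so it stops with probability at most $121S_w$. The total variation distance between the transcripts is then
$$\mathbb E_0(1-L_T)^+\le0.1+121S_w.$$

A fixed classifier has loss $1/2-c_w$ on the hard part. Its average over $w$ is at least $1/2-1/(2\sqrt{N-1})\ge0.43$. The learner's average expected loss is thus at least $0.33-121\lambda T/(N-1)$. This is at most $1/4$ only if $T=\Omega(n/\epsilon)$. ∎

### D.3 Lower bound when the breadth is finite

Let the breadth be $b<\infty$, let $\kappa=\infty$, and fix $n\ge10b^2$. Put
$$\eta=\frac1{4n^2(3n^2+1)^b}.$$
By Lemma 2(a) and (F2), there is $m=m(b,\eta)$ with the following property. For every $x$ and every finitely supported distribution $q$ on classifiers, there are $m$ classifiers such that any two sets in one of their cells receive different decisions with $q$-probability at most $\eta$.

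**A distribution that cannot be cut.** There exist $x$ and $p$ such that every list of $m$ classifiers leaves a cell crossed with probability above $1-\eta/2$. Otherwise apply Lemma 3 with $r=\lceil2/\eta\rceil$. The at most $mr2^{mr}$ classifiers defining its parts would show that $\kappa<\infty$.

Fix $u_\circ\in\mathcal U_x$, and condition $p$ on the more likely decision on $u_\circ$. Now the whole support of $p$ agrees on $u_\circ$, and
$$\text{any }m\text{ classifiers leave a cell crossed with }p\text{-probability at least }1-\eta.\tag{2}$$

**Lemma 4.** *For every finite set $G$ of classifiers, there are $h_1,\dots,h_n\in\operatorname{supp}p$ and sets $u_j,u_{ij}^+,u_{ij}^-\in\mathcal U_x$, for $i,j\in[n]$, such that:*

*(a) $h_i$ accepts $u_{ij}^+$ and rejects $u_{ij}^-$;*

*(b) each $f\in G$ gives $u_j,u_{ij}^+,u_{ij}^-$ the same decision for all but at most $2bn$ pairs $(i,j)$.*

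*Proof.* Enlarge $G$ to contain $\emptyset$ and be closed under unions. It remains finite.

A *column* consists of a set $u\in\mathcal U_x$ and sets $u_h^\pm\in\mathcal U_x$ for $h\in\operatorname{supp}p$, such that $h\sim p$ accepts $u_h^+$ and rejects $u_h^-$ with probability at least $1-\eta$. Consider the zero-sum game in which $f\in G$ earns, against a column,
$$\Pr_{h\sim p}[f\text{ does not give }u,u_h^+,u_h^-\text{ the same decision}].$$
There are only finitely many distinct payoff vectors, so the minimax theorem applies.

Given a mixed strategy $q$ on $G$, take the $m$ classifiers supplied for $q$, and form a column inside the cell given by (2). Its expected payoff is at most $2\eta$. Hence some distribution on columns has expected payoff at most $2\eta$ against every $f\in G$.

Draw $n$ columns from this distribution and $h_1,\dots,h_n$ from $p$, all independently. Let $u_j,u_{ij}^\pm$ be the sets $u,u_{h_i}^\pm$ of column $j$. This grid has at most $3n^2$ positions. Property (a) fails with probability at most $n^2\eta$.

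For (b) we use a compression argument in the sense of Littlestone and Warmuth (1986). For a set $S$ of at most $b$ positions, let $f_S\in G$ be the union of all members of $G$ that reject the sets at those positions. It depends only on the at most $b$ rows and $b$ columns touched by $S$. If row $i$ and column $j$ are both untouched, independence shows that $f_S$ distinguishes among $u_j,u_{ij}^+,u_{ij}^-$ with probability at most $2\eta$. Since
$$n^2\eta+2\eta n^2(3n^2+1)^b<1,$$
some outcome satisfies (a) and avoids all these events. Fix it. Every $f_S$ then satisfies (b).

Finally, let $f\in G$. By Lemma 2(b), the union $W$ of the grid sets rejected by $f$ is already the union of those at some set $S$ of at most $b$ positions. Then $f\subseteq f_S$ and $f_S\cap W=\emptyset$. So $f$ and $f_S$ make the same decisions on the grid. ∎

**Reducing to finitely many classifiers.** Suppose each class of at most $n$ members of $\operatorname{supp}p$ has a $T$-round $(\epsilon,1/8)$-learner in $(x,\perp)$. Fix one learner for each of these finitely many classes, and include the randomness of its output in its coins. With context $x$ there are $B\le4^{T+1}$ feedback histories of length at most $T$. The coins and a history determine the next deployed classifier, or the output.

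For each learner, consider the law of this classifier under random coins and a uniform history. Take as ranges the sets of classifiers with prescribed decisions on at most $3n^2$ members of $\mathcal U_x$. By (F2) there is a finite $\eta'$-net, where $\eta'=2^{-3n^2}/(10B)$. Let $G$ be the union of these nets, and apply Lemma 4.

Consider the learner for $\{h_1,\dots,h_n\}$. The decision patterns on the grid that do not occur in $G$ have total probability at most $1/(10B)$. So with probability at least $0.9$ its coins are *good*: every classifier it could use agrees on the grid with a member of $G$, and hence satisfies (b).

**Sample size analysis.** Choose the target index $i$ uniformly. The hard part consists of $(x,u_{ij}^y,y)$ with $j$ and $y$ uniform, and the remaining mass is on $u_\circ$ with its common label. This distribution is realizable by (a).

Couple the run with a reference run that uses the same coins but replaces $u_{ij}^y$ by $u_j$. The reference run is independent of $i$. For good coins, (b) shows that the runs first diverge in any given round with probability at most $2b\lambda/n$. It also shows that the reference output has average loss at least $1/2-b/n$ on the hard part. The true run therefore has expected loss on the hard part at least
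$$0.9\Big(\frac12-\frac bn\Big)-\frac{2b\lambda T}n\;\ge\;0.35-\frac{2b\lambda T}n.$$
This must be at most $1/4$, so $T\ge n/(160b\epsilon)$.

**Observing $\Delta$.** If $\mathcal U_x$ is finite, let $G$ contain a representative of every decision pattern on $\mathcal U_x$. Then (b) holds for all classifiers, and no condition on the coins is needed. Let agents who move go to the first reachable point in a fixed ordering of the set $Z(f)$ from Lemma 2(c). The pair $(\hat y,\Delta)$ is then determined by the decisions of at most $b$ singleton classifiers. It agrees on $u_j,u_{ij}^+,u_{ij}^-$ for all but $2b^2n$ pairs, and the same coupling gives $T\ge n/(160b^2\epsilon)$. ∎

## E Proof of Theorem 4

In each round, deploy a fresh random set containing each point independently with probability $1/s$. Call $\Delta_t$ a *report* if the agent is accepted, and define
$$\nu_y(S)=\Pr[y_t=y,\ \hat y_t=+1,\ \Delta_t\in S].$$
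A given point of $u$ is the only positive point of $u$ with probability at least $1/(es)$. Whatever the tie-breaking rule,
$$\Pr[y_t=y,\ u_t\cap S\ne\emptyset]\le es\,\nu_y(S).\tag{3}$$

Let $\eta=\epsilon/(2es)$. After $T$ rounds, let $V$ be the set of hypotheses containing no report of a negative agent. Then $h^*\in V$. Start with $f=\emptyset$. While some $h\in V$ contains more than $\eta T/2$ reports of positive agents outside $f$, counted with multiplicity, replace $f$ by $f\cup h$. This takes at most $2/\eta$ steps. Output $f$.

Let $\Pi$ be the growth function of $\mathcal H$. Apply (F1) to $\mathcal H$ with $\theta=\eta^2/2$. Apply it also, with $\theta=\eta$, to the sets $h^*\setminus(h_1\cup\dots\cup h_j)$ with $j\le2/\eta$, whose growth function is at most $(\Pi+1)^{2/\eta}$. By Sauer's lemma, $T=O(\eta^{-2}(d\log(1/\eta)+\log(1/\delta)))$ ensures that, with probability $1-\delta$,
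$$\nu_-(h)\le\eta^2/2\ \text{ for all }h\in V,\qquad \nu_+(h^*\setminus f)\le\eta.$$
The first bound gives $\nu_-(f)\le\eta$. A misclassified negative agent can reach $f$, and a misclassified positive agent can reach $h^*\setminus f$. By (3), $\mathcal L(f)\le2es\eta=\epsilon$. ∎

## F Proof of Theorem 5

**Construction.** For integers $s,r\ge1$, define a finite block $B(s,r)$. Its points are an origin $o$, points $z_w$ for $w\in\mathbb F_2^r$, and points $e_{l,\phi}$ for $l\in[s]$ and affine maps $\phi:\mathbb F_2^r\to\mathbb F_2$. Its hypotheses are the singletons $\{z_w\}$. Its agents have original feature vector $o$ and manipulation sets
$$u_{j,v}=\{o\}\cup\{z_w:w\ne v\}\cup\{e_{l,\phi}:l=j\text{ or }\phi(v)=1\},\qquad j\in[s],\ v\in\mathbb F_2^r.$$
For a set $\Lambda$ of pairs $(s,r)$, let $P_\Lambda$ be the disjoint union of the corresponding blocks.

**Claim 1.** *If $(s,r)\in\Lambda$, learning $P_\Lambda$ to accuracy $1/(5s)$ and confidence $1/2$ takes at least $(r-2)/\log_2(r+2)$ rounds, even in $(x,\Delta)$.*

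*Proof.* Choose $w\ne0$ uniformly. Put mass $1/2$ on $(o,u_{1,0},+1)$ and mass $1/(2s)$ on each $(o,u_{j,w},-1)$. The negative agents' sets cover the whole block except $z_w$. So any classifier whose intersection with the block is not $\{z_w\}$ has loss at least $1/(2s)$. A randomized output with loss at most $1/(5s)$ has this intersection with probability at least $3/5$. Each output therefore succeeds for at most one $w$.

Break ties by a fixed order with $o$ first. Fix $f$ and $j$. For any point, the vectors $v$ such that $u_{j,v}$ omits it form an affine subspace or the empty set. As we scan the points of $f$ in order, the set of $v$ that have reached none of them shrinks at most $r+1$ times. The feedback thus takes at most $r+2$ values as $w$ varies.

Condition on the learner's coins, the labels and the indices $j$, all of which are independent of $w$. At most $(r+2)^T$ outputs remain possible. Success with probability $1/2$ requires $(r+2)^T\ge(2^r-1)/2\ge2^{r-2}$. ∎

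**Claim 2.** *If each $s$ occurs in only finitely many pairs of $\Lambda$, then $P_\Lambda$ is learnable even in $(\perp,\perp)$.*

*Proof.* Let $\eta=\epsilon/4$ and $t=\lceil\log_2(1/\eta)\rceil$. The blocks with $s<1/\eta$ contain only finitely many hypotheses. Put all of these on a list.

Next define a random classifier. Activate each block independently with probability $\eta$. In an active block, choose $l$ and affine maps $\phi_1,\dots,\phi_t$ independently and uniformly, and make exactly the points $e_{l,\phi_i}$ positive.

Suppose the target $\{z_w\}$ lies in a block with $s\ge1/\eta$. With probability $\eta2^{-t}\ge\eta^2/2$, this block is active and $\phi_i(w)=0$ for all $i$. Conditional on this event, every agent is misclassified with probability at most $\eta$:

- An agent of another block is negative, and is accepted only if her block is active.
- An agent with set $u_{j,w}$ is negative, and is accepted only if $l=j$.
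- An agent with set $u_{j,v}$, where $v\ne w$, is positive. She is rejected only if $\phi_i(v)=0$ for all $i$, which has conditional probability $2^{-t}$.

By Markov's inequality, the random classifier has loss at most $\epsilon/2$ with probability at least $\eta^2/4$. Add $O(\eta^{-2}\log(2/\delta))$ independent copies to the list. With probability $1-\delta/2$, the list contains a classifier of loss at most $\epsilon/2$. Deploy each entry often enough to estimate all the losses within $\epsilon/4$ with probability $1-\delta/2$, and output the best. ∎

**Proof of (i).** Suppose $\dim$ is finitely witnessed and finite exactly on the learnable problems. For each $s$, Claim 1 shows that the union of $B(s,r)$ over all $r$ is not learnable. Its dimension is therefore infinite, and finitely many of its blocks witness $\dim\ge s$. The union of these finite collections over all $s$ has infinite dimension, yet it is learnable by Claim 2.

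**Proof of (ii).** Given $g$, choose $r_s$ so that
$$\frac{r_s-2}{\log_2(r_s+2)}>\max_{d\le s}g\Big(d,\frac1{5s}\Big).$$
The union of the blocks $B(s,r_s)$ is learnable by Claim 2, so it has some finite dimension $d$. For any $s\ge\max(d,1)$, Claim 1 contradicts the proposed sample bound. ∎
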